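\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Rin}{\mathcal{R}_{RTD}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tt}{\widetilde{T}}
\newcommand{\Rt}{\widetilde{R}}
\allowdisplaybreaks

\begin{document}
\title{The cognitive interference channel: an exact worst-case guarantee for the unified inner bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly what the unified inner bound of Rini, Tuninetti and Devroye guarantees on an arbitrary discrete memoryless cognitive interference channel. If $(r_1,r_2)$ is achievable, with $r_1$ the cognitive rate, then the bound contains $(r_1,0)$ and $(r_1^2/(r_1+r_2),r_2)$. No pair outside the resulting trapezoid is guaranteed for all channels and all scalings of the rates. The bound thus always attains $2/3$ of the symmetric capacity and $1/2$ of the capacity region. Both fractions are sharp, even if the bound is applied to blocks of any fixed length. Sharpness follows from a family of Z-channels with large finite alphabets, constructed probabilistically, whose capacity regions we find to within a logarithmic gap. When the primary link is much stronger than the cognitive link, the inner bound for this family approaches time division and five standard outer bounds approach the interference-free rectangle. The capacity region can approach either one.
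\end{abstract}

\section{Introduction}

In the cognitive interference channel (CIFC) of \cite{DMT}, two transmitter-receiver pairs share a medium, and the cognitive transmitter is given the primary message in advance. Rini, Tuninetti and Devroye \cite{RTD} combined rate-splitting, superposition and binning into one achievable region $\Rin$ for the discrete memoryless channel (DM-CIFC). It unifies the earlier regions, among them those of \cite{DMT,Maric,CaoChen}. The following is known about its distance from the capacity region $\Cc$.

\smallskip
\noindent $\bullet$ {\bf Tight cases.} $\Rin=\Cc$ in the ``better cognitive decoding'' regime and whenever the cognitive output is deterministic \cite{RTDdm}. The same holds for Z-channels whose primary link is deterministic and one-to-one \cite{Liu08}.\\
$\bullet$ {\bf Gaussian CIFC.} The gap of 1.87 bits reported in \cite{RTD} was reduced to one bit in \cite{RTDg}. That paper also obtains capacity to within a factor of two by time sharing.\\
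$\bullet$ {\bf Strict suboptimality.} With a silent primary transmitter the CIFC is a broadcast channel, and $\Rin$ reduces to Marton's region \cite{Marton}. Huang, Liu and Liu \cite{HLL} recently showed that this region is not always optimal, with a certified gap of order $10^{-6}$ nats. An earlier numerical counterexample is known for the Han--Kobayashi region \cite{NXY}. Salek and Smith \cite{SS} characterize the broadcast capacity region using auxiliary variables of unbounded cardinality.

\smallskip
These results leave open whether $\Rin$ is always a good approximation to $\Cc$. We answer this by finding its exact worst case in every direction of the rate plane:
\begin{enumerate}
\item On every DM-CIFC, $\Rin$ contains the fraction $(r_1+r_2)/(r_1+2r_2)$ of every achievable pair $(r_1,r_2)$ (Theorem~\ref{thm:guarantee}).
\item For a family of Z-channels we determine $\Cc$, $\Rin$ and the intersection of five outer bounds, each to within a gap logarithmic in the parameters of the family (Theorem~\ref{thm:family}). This requires a new converse.
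\item The fraction in 1) is sharp for every ratio $r_1:r_2$ (Corollary~\ref{cor:sharp}). As $r_2/r_1\to\infty$, the worst case of the unified scheme is that of time division. The five outer bounds can be loose by the same factor of two (Corollary~\ref{cor:two}).
\end{enumerate}
The loss is not inherited from the broadcast problem. Under full transmitter cooperation our channels become semi-deterministic broadcast channels, for which Marton's region is optimal \cite{GP}.

\section{Channel Model}

A DM-CIFC is a transition probability $p_{Y_1,Y_2|X_1,X_2}$ on finite alphabets, used without feedback. The messages $W_1,W_2$ are independent and uniform. The cognitive encoder sends $X_1^n(W_1,W_2)$, the primary encoder sends $X_2^n(W_2)$, and receiver $j$ estimates $W_j$ from $Y_j^n$. The region $\Cc$ is the closure of the set of rate pairs with vanishing average error probability. We write $C_j$ for the largest $R_j$ in $\Cc$. In a {\it Z-channel}, $Y_2$ depends on the inputs only through $X_2$. Logarithms are to base 2.

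\smallskip
\noindent {\bf The inner bound.} Put $\Rt_j=R_j+R_j'$ and $I_0=I(U_{1c};X_2|U_{2c})$. The region $\Rin$ of \cite[Thm.~1]{RTD} is the closure of the set of pairs
\[
R_1=R_{1c}+R_{1pb},\qquad R_2=R_{2c}+R_{2pa}+R_{2pb},
\]
where all component rates and binning rates $R'_j$ are nonnegative and satisfy \eqref{eq:a}--\eqref{eq:k} for some finite auxiliary variables forming the Markov chain
\[
(U_{1c},U_{2c},U_{1pb},U_{2pb})-(X_1,X_2)-(Y_1,Y_2).
\]
\begin{figure*}
\begin{subequations}
\begin{align}
R'_{1c}&\ge I_0 \label{eq:a}\\
R'_{1c}+R'_{1pb}&\ge I(U_{1pb},U_{1c};X_2|U_{2c}) \label{eq:b}\\
R'_{1c}+R'_{1pb}+R'_{2pb}&\ge I(U_{1pb},U_{1c};X_2|U_{2c})+I(U_{2pb};U_{1pb}|U_{1c},U_{2c},X_2) \label{eq:c}\\
R_{2c}+R_{2pa}+\Rt_{1c}+\Rt_{2pb}&\le I(Y_2;U_{2pb},U_{1c},X_2,U_{2c})+I_0 \label{eq:d}\\
R_{2pa}+\Rt_{1c}+\Rt_{2pb}&\le I(Y_2;U_{2pb},U_{1c},X_2|U_{2c})+I_0 \label{eq:e}\\
R_{2pa}+\Rt_{2pb}&\le I(Y_2;U_{2pb},X_2|U_{1c},U_{2c})+I_0 \label{eq:f}\\
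\Rt_{1c}+\Rt_{2pb}&\le I(Y_2;U_{2pb},U_{1c}|X_2,U_{2c})+I_0 \label{eq:g}\\
\Rt_{2pb}&\le I(Y_2;U_{2pb}|U_{1c},X_2,U_{2c}) \label{eq:h}\\
R_{2c}+\Rt_{1c}+\Rt_{1pb}&\le I(Y_1;U_{1pb},U_{1c},U_{2c}) \label{eq:i}\\
\Rt_{1c}+\Rt_{1pb}&\le I(Y_1;U_{1pb},U_{1c}|U_{2c}) \label{eq:j}\\
\Rt_{1pb}&\le I(Y_1;U_{1pb}|U_{1c},U_{2c}) \label{eq:k}
\end{align}
\end{subequations}
\hrulefill
\end{figure*}
This region is closed under lowering either rate. It is convex, because a time-sharing variable may be adjoined to $U_{2c}$. Let $\Rin^{(\ell)}$ be the closed convex hull, over $1\le n\le\ell$, of $1/n$ times the region of the $n$-fold product channel. Then $\Rin\subseteq\Rin^{(\ell)}\subseteq\Cc$.

\smallskip
\noindent {\bf The outer bounds.} For a Z-channel, $\Oc$ denotes the intersection of five outer bounds. They are those of Wu et al.\ \cite[Thm.~3.2]{Wu}, Mari\'c et al.\ \cite[Thm.~4]{Maric}, Rini et al.\ \cite[Thm.~IV.1]{RTDdm} and Liu et al.\ \cite[Thm.~1]{Liu11}, together with the capacity region under full transmitter cooperation. Their formulas are recalled in Appendix~C.

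\section{A worst-case guarantee and a matching family of channels}

All our results are expressed through the trapezoids
\[
\Tc_{a,b}(\theta)=\{(R_1,R_2)\in\mathbb{R}_+^2:\ R_2\le b,\ R_1+\theta R_2\le a\},
\]
where $0\le\theta\le a/(a+b)$. The maximal corners are $(a,0)$ and $(a-\theta b,b)$.

\begin{thm}\label{thm:guarantee}
For every DM-CIFC and every nonzero $(r_1,r_2)\in\Cc$,
\[
\Tc_{r_1,r_2}\Big(\frac{r_1}{r_1+r_2}\Big)\subseteq\Rin .
\]
In particular, $\frac{r_1+r_2}{r_1+2r_2}\,(r_1,r_2)\in\Rin$.
\end{thm}

The proof is in Appendix~A. It takes the auxiliary variables of the usual broadcast converse \cite{NE} and mixes the two superposition orders, as in randomized time division \cite{HP}. All binning rates are zero.

We say that two regions are {\it within $\Delta$} if, for every $(R_1,R_2)$ in either one, $((R_1-\Delta)^+,(R_2-\Delta)^+)$ is in the other.

\begin{thm}\label{thm:family}
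There is an absolute constant $c_0$ with the following property. Let $a,b,t,\ell$ be positive integers with $t\ge 1+b/a$, and let $\Delta=c_0\log(a+b+t+\ell)$. There is a Z-channel with finite alphabets, in which $Y_2$ is a function of $X_2$, such that
\begin{enumerate}
\item[(i)] $\Cc$ is within $\Delta$ of $\Tc_{a,b}(1/t)$;
\item[(ii)] $\Rin$ and $\Rin^{(\ell)}$ are within $\Delta$ of $\Tc_{a,b}\big(\frac{a}{a+b}\big)$;
\item[(iii)] $\Oc$ is within $\Delta$ of $\Tc_{a,b}(0)=[0,a]\times[0,b]$.
\end{enumerate}
\end{thm}

The parameter $t$ moves the capacity region between the two bounds, while changing each bound by only a logarithmic amount. To define the channel, put
\begin{equation}\label{eq:par}
N=a+b+t+\ell,\qquad k=tN^4,\qquad d=\frac{kb}{t}+1 .
\end{equation}
Fix a function $h:\{0,1\}^{ka}\times\{0,1\}^{kb}\to\{0,1\}^d$ with the three properties listed in Appendix~B. A random function has them with probability above $1/2$.

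\smallskip
\noindent $\bullet$ {\bf Primary link.} The input is $X_2=(S,J)$. The {\it state} $S\in\{0,1\}^{kb}$ consists of $k$ segments $S[1],\dots,S[k]$ of $b$ bits each, and $J\in[1:k]$. The output is $Y_2=S[J]$.

\noindent $\bullet$ {\bf Cognitive link.} The input $X_1\in\{0,1\}^{ka}$ selects the {\it point} $T=(X_1,h(X_1,S))$ on the graph of $h(\cdot,S)$. At each use, the channel draws an independent, uniformly random function $G:\{0,1\}^{ka+d}\to\{0,1\}^a$. The output is
\[
Y_1=(G,L),\qquad L=G(T).
\]

\noindent $\bullet$ {\bf Coding scheme.} The inputs $X_1$ and $S$ are held fixed for $k$ uses while $J$ runs through $[1:k]$. Receiver~2 obtains $b$ new bits at every use. The interference $h(X_1,S)$ does not change during the block, so it costs receiver~1 only $d/k\approx b/t$ bits per use.

\noindent $\bullet$ {\bf Why $\Rin$ misses this scheme.} Suppose that, in one use, neither the point nor the state nearly determines the other. Then their mutual information, and with it the binning cost, is of order $d$. This is far more than the $\ell a$ bits that $\ell$ uses can deliver.

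\noindent $\bullet$ {\bf Converse.} Any $t$ distinct points almost determine the state. Hence $t$ conditionally independent copies of the sequence of points reveal most of the primary output. A single copy must then carry a fraction $1/t$ of its entropy, and this amount is lost from the cognitive rate.

\smallskip
The full proof is in Appendices B--E. The converse is an entropic form of the K\H{o}v\'ari--S\'os--Tur\'an argument \cite{KST}, with copies used in the manner of Zhang and Yeung \cite{ZY}. It also uses the collision estimate behind the leftover hash lemma \cite{ILL} and the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW}. We prove the versions that we need.

\section{Comparison with existing bounds}

\subsection{Rini et al.'s region \cite[Thm.~1]{RTD}}

\begin{cor}\label{cor:sharp}
Let $r_1,r_2>0$, $\ell\ge1$ and $(x,y)\in\mathbb{R}_+^2$. The implication
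\[
m(r_1,r_2)\in\Cc\ \Longrightarrow\ m(x,y)\in\Rin^{(\ell)}
\]
holds for all DM-CIFCs and all $m>0$ if and only if $(x,y)\in\Tc_{r_1,r_2}\big(r_1/(r_1+r_2)\big)$.
\end{cor}
\begin{proof}
Sufficiency is Theorem~\ref{thm:guarantee}. For necessity, fix a large $t$ and put $r_1'=r_1+2r_2/t$ and $r_2'=(1+1/t)r_2$. Apply Theorem~\ref{thm:family} with $a=\lceil mr_1'\rceil$ and $b=\lceil mr_2'\rceil$, so that $\Delta=O(\log m)$. Since $r_1'-r_2'/t>r_1$ and $r_2'>r_2$, part (i) gives $m(r_1,r_2)\in\Cc$ for large $m$. Letting $m\to\infty$ in part (ii) gives $(x,y)\in\Tc_{r_1',r_2'}(r_1'/(r_1'+r_2'))$. Now let $t\to\infty$.
\end{proof}

The worst-case fraction along the ray through $(r_1,r_2)$ is therefore exactly $(r_1+r_2)/(r_1+2r_2)$. It equals $2/3$ at equal rates, and its infimum over all rays is $1/2$.

\subsection{Time division and the outer bounds}

Time division achieves the triangle $R_1/C_1+R_2/C_2\le1$, and $\Cc$ lies in the rectangle $[0,C_1]\times[0,C_2]$. These trivial bounds differ by a factor of two. In the worst case, $\Rin$ and $\Oc$ improve on neither.

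\begin{cor}\label{cor:two}
For every $\epsilon\in(0,1)$ and $\ell\ge1$ there are two Z-channels with deterministic primary links such that:

\noindent $\bullet$ On both, every pair in $\Rin^{(\ell)}$ satisfies
\begin{equation}\label{eq:td}
R_1/C_1+R_2/C_2\le1+\epsilon,
\end{equation}
while $(1-\epsilon)(C_1,C_2)\in\Oc$.

\noindent $\bullet$ On the first, $(1-\epsilon)(C_1,C_2)\in\Cc$.

\noindent $\bullet$ On the second, every pair in $\Cc$ satisfies \eqref{eq:td}.
\end{cor}
\begin{proof}
Fix an integer $q>2/\epsilon$. Apply Theorem~\ref{thm:family} with $b=qa$, taking $t=q^2$ for the first channel and $t=q+1$ for the second. As $a\to\infty$ we have $\Delta/a\to0$, $C_1/a\to1$ and $C_2/b\to1$. In the coordinates $(x,y)=(R_1/a,R_2/b)$, each region tends to $\{y\le1,\ x+\rho y\le1\}$. Here $\rho=q/(q+1)$ for $\Rin^{(\ell)}$, $\rho=0$ for $\Oc$, and $\rho=q/t$ for $\Cc$. All three claims follow for large $a$.
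\end{proof}

\subsection{Liu et al.'s region \cite[Thm.~3]{Liu11}}

The outer bound of \cite[Thm.~1]{Liu11} is the capacity region when the primary link is deterministic and one-to-one \cite{Liu08}. Theorem~3 of the preprint \cite{Liu11} states this for every deterministic primary link. The second channel of Corollary~\ref{cor:two} shows that the one-to-one hypothesis cannot be dropped: without it, the formula can exceed capacity by a factor approaching two. The achievability argument there bins against $Y_2$ alone. This lets the rest of $X_2$ depend on a cognitive codeword that the primary encoder does not know.

\subsection{The Han--Kobayashi region}

Our scheme never uses $W_2$ at encoder~1. Theorem~\ref{thm:family}(i) therefore also describes the capacity region of the same channel without cognition. In Appendix~E we show that the Han--Kobayashi region obeys the same upper estimate as $\Rin$. Hence it too satisfies \eqref{eq:td} on the first channel of Corollary~\ref{cor:two}.

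\section{Conclusion}

We have found the exact set of rate pairs that the unified inner bound guarantees, at all scales, from a given achievable pair. Superposition coding alone attains this set, so binning does not improve the worst case. The constant gap known in Gaussian noise does not extend to general discrete channels, for either the inner bound or the outer bounds considered here. Our examples are not explicit and have very large alphabets, and the factor two is approached as $C_2/C_1\to\infty$. We do not know whether some computable region approximates $\Cc$ within a factor smaller than two on every DM-CIFC.

\onecolumn
\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thm:guarantee}}

Since $\Rin$ is convex and closed under lowering rates, it suffices to obtain the two maximal corners. Take codes with rates tending to $(r_1,r_2)$ and error probability tending to zero. For a code of length $n$ define
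\[
n\alpha=I(W_1;Y_1^n),\quad n\beta=I(W_2;Y_2^n),\quad
n\alpha'=I(W_1;Y_1^n|W_2),\quad n\beta'=I(W_2;Y_2^n|W_1).
\]
Independence of the messages gives $\alpha'\ge\alpha$ and $\beta'\ge\beta$. Fano's inequality gives $(\alpha,\beta)\to(r_1,r_2)$. By the Csisz\'ar sum identity \cite{EK}, for $j=1,2$ we may define
\[
n\delta_j=\sum_{i=1}^n I(Y_{2,i+1}^n;Y_{1i}|W_j,Y_1^{i-1})=\sum_{i=1}^n I(Y_1^{i-1};Y_{2i}|W_j,Y_{2,i+1}^n).
\]
Let $Q$ be uniform on $[1:n]$ and independent of everything else. Put $Z=(Y_1^{Q-1},Y_{2,Q+1}^n)$, $X_j=X_{jQ}$ and $Y_j=Y_{jQ}$. Then $(W_1,W_2,Z,Q)-(X_1,X_2)-(Y_1,Y_2)$ is a Markov chain. Expanding $\alpha,\alpha'$ forwards in time and $\beta,\beta'$ backwards in time gives
\begin{align}
I(X_1;Y_1|W_2,Q)&\ge\alpha', & I(X_1;Y_1|Z,W_2,Q)&=\alpha'-\delta_2, \label{eq:m1}\\
I(Z;Y_2|W_2,Q)&\ge\delta_2, & I(Z,W_2;Y_2|Q)&\ge\beta+\delta_2, \label{eq:m2}\\
I(X_1,X_2;Y_2|Q)&\ge\beta', & I(X_1,X_2;Y_2|Z,W_1,Q)&=\beta'-\delta_1, \label{eq:m3}\\
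I(Z,W_1;Y_1|Q)&\ge\alpha+\delta_1. \label{eq:m4}
\end{align}

\noindent{\bf First corner.} Take $U_{2c}=(W_2,Q)$ and $U_{1pb}=X_1$, with the other auxiliaries constant. By \eqref{eq:m1}, $(\alpha',0)\in\Rin$. Hence $(r_1,0)\in\Rin$.

\smallskip
\noindent{\bf Second corner.} Let $\theta=\alpha/(\alpha+\beta)$ and $\bar\theta=1-\theta$, so that $\theta\beta=\bar\theta\alpha$. Independently of everything else, choose one of two modes:
\[
\begin{array}{c|c|cccc}
\text{mode}&\text{probability}&U_{2c}&U_{1c}&U_{1pb}&U_{2pb}\\\hline
1&\theta&(1,Q,W_2)&Z&X_1&\emptyset\\
2&\bar\theta&(2,Q,W_1,Z)&\emptyset&\emptyset&X_1
\end{array}
\]
In mode 1, $X_2$ is a function of $U_{2c}$ and $U_{2pb}$ is constant. In mode 2, $U_{1c}$ and $U_{1pb}$ are constant. The right sides of \eqref{eq:a}--\eqref{eq:c} therefore vanish. Set all binning rates and $R_{2pb}$ to zero, and choose the nonnegative rates
\[
R_{1c}=\theta\delta_2,\qquad R_{1pb}=\theta(\alpha'-\delta_2),\qquad R_{2c}=\theta\beta+\bar\theta\delta_1,\qquad R_{2pa}=\bar\theta(\beta'-\delta_1).
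\]
As $U_{2c}$ identifies the mode, each right side in \eqref{eq:d}--\eqref{eq:k} is at least the weighted average of its values in the two modes. The table lists each left side and the relations that verify the constraint.
\[
\begin{array}{c|l|l||c|l|l}
\eqref{eq:d}&\theta(\beta+\delta_2)+\bar\theta\beta'&\eqref{eq:m2},\eqref{eq:m3}&
\eqref{eq:h}&0&\\
\eqref{eq:e}&\theta\delta_2+\bar\theta(\beta'-\delta_1)&\eqref{eq:m2},\eqref{eq:m3}&
\eqref{eq:i}&\theta\alpha'+\bar\theta(\alpha+\delta_1)&\eqref{eq:m1},\eqref{eq:m4}\\
\eqref{eq:f}&\bar\theta(\beta'-\delta_1)&\eqref{eq:m3}&
\eqref{eq:j}&\theta\alpha'&\eqref{eq:m1}\\
\eqref{eq:g}&\theta\delta_2&\eqref{eq:m2}&
\eqref{eq:k}&\theta(\alpha'-\delta_2)&\eqref{eq:m1}
\end{array}
\]
We obtain $R_1=\theta\alpha'\ge\alpha^2/(\alpha+\beta)$ and $R_2=\theta\beta+\bar\theta\beta'\ge\beta$. Since $\Rin$ is closed, it contains $(r_1^2/(r_1+r_2),r_2)$. \qed

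\subsection{Choice of the function $h$}

From here on the parameters are those of \eqref{eq:par}, and all constants in $O(\cdot)$ are absolute. Note that $t\ge2$ and $N\ge5$. Put
\[
\theta^*=\frac{a}{a+b}\ \ge\ \frac1t,\qquad \Lambda=kN\le N^6 .
\]
There are $2^{ka+d}\le2^{\Lambda-4}$ points and $2^{kb}\le2^{\Lambda-4}$ states. A point $(x,v)$ and a state $s$ are {\it incident} if $h(x,s)=v$.

\begin{lem}\label{lem:h}
There is a function $h$ with the following properties.
\begin{enumerate}
\item[(H1)] Fewer than $\Lambda$ states are incident to all of any $t$ distinct points.
\item[(H2)] Any set $\Ac$ of points and any set $\Bc$ of states have at most $2^{1-d}|\Ac||\Bc|+\Lambda(|\Ac|+|\Bc|)$ incidences.
\item[(H3)] If $X_1,S,J$ are independent and uniform, then $H(Y_2|T)\ge b-3$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose all values of $h$ independently and uniformly.

(H1) Distinct points with the same first component have no common state. Otherwise, $t$ given points are all incident to $\Lambda$ given states with probability $2^{-dt\Lambda}$. Since $dt=kb+t$, the property fails with probability at most $2^{t(\Lambda-4)}2^{kb\Lambda}2^{-dt\Lambda}=2^{-4t}\le2^{-8}$.

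(H2) The number $\xi$ of incidences is a sum of independent indicators, one for each pair $(x,s)$ with $s\in\Bc$. Its mean is $\mu=2^{-d}|\Ac||\Bc|$, so $\E\,2^{\xi}\le e^\mu\le2^{2\mu}$. By Markov's inequality, the stated bound fails for a given pair of sets with probability at most $2^{-\Lambda(|\Ac|+|\Bc|)}$. The sum over all nonempty $\Ac,\Bc$ is at most $(\sum_{j\ge1}2^{-4j})^2=1/225$.

(H3) Let $S'$ be an independent copy of $S$, and let
\[
\pi=\Pr\{S[J]=S'[J],\ h(X_1,S)=h(X_1,S')\}.
\]
Since $kb\ge b+d$, the mean of $\pi$ over $h$ is at most $2^{-kb}+2^{-b-d}\le2^{1-b-d}$. Thus $\pi\le2^{3-b-d}$ with probability at least $3/4$. Entropy is at least collision entropy, so Jensen's inequality then gives
\[
H(Y_2,h(X_1,S)|X_1,J)\ge-\log\pi\ge b+d-3.
\]
Hence $H(Y_2|T)\ge H(Y_2|T,J)\ge b-3$.

The three failure probabilities sum to less than $1/2$.
\end{proof}

\subsection{Rate pairs contained in $\Cc$, $\Rin$ and $\Oc$}

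Let $(T,Z)$ be independent of $G_1,\dots,G_j$, and let $T'$ be a conditionally independent copy of $T$ given $Z$. The collision argument used for (H3) gives
\begin{equation}\label{eq:hash}
H\big(G_1(T),\dots,G_j(T)\,\big|\,G^j,Z\big)\ge-\log\big(\Pr\{T=T'\}+2^{-ja}\big).
\end{equation}
Let $X_1,S,J$ be independent and uniform. If $Z$ is constant or $Z=X_2$, then $\Pr\{T=T'\}\le2^{-ka}$. If $Z=(X_2,h(X_1,S))$, then $\Pr\{T=T'\}\le2^{d-ka}$, because $h(\cdot,s)$ has at most $2^d$ fibers. This is at most $2^{-a}$, since $ka-d\ge ka^2/(a+b)-1\ge a$. So \eqref{eq:hash} with $j=1$ yields
\begin{equation}\label{eq:three}
\min\big\{I(T;Y_1),\ I(X_1;Y_1|X_2),\ I(X_1;Y_1|X_2,h(X_1,S))\big\}\ge a-1 .
\end{equation}
Also $H(Y_2)=b$, and $I(T;Y_2)\le3$ by (H3). In the rest of this subsection a negative rate is to be read as zero.

\smallskip
\noindent{\bf The inner bound.} The choice $U_{2c}=X_2$, $U_{1pb}=X_1$ gives $(a-1,0)\in\Rin$. Next, use this choice with probability $\theta^*$, and otherwise take $U_{2c}=T$, $U_{1pb}=\emptyset$. Include the mode in $U_{2c}$, and let $U_{1c}=U_{2pb}=\emptyset$. No binning is needed. With $R_{1c}=R_{2pb}=0$, the constraints hold whenever
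\[
R_{2c}+R_{2pa}\le b,\qquad R_{2pa}\le(1-\theta^*)(b-3)^+,\qquad R_1+R_{2c}\le a-1,\qquad R_1\le\theta^*(a-1).
\]
Since $\theta^*(a+b)=a$, we may take $R_1=\theta^*a-1$, $R_{2c}=\theta^*b-1$ and $R_{2pa}=(1-\theta^*)b-3$. Thus $(a-\theta^*b-1,\,b-4)\in\Rin$.

\smallskip
\noindent{\bf The capacity region.} We already have $(a-1,0)\in\Cc$. Now divide time into blocks of $k$ uses. In each block the primary encoder takes $S$ to be $kb$ fresh message bits and sends $(S,1),\dots,(S,k)$. This delivers rate $b$ without error. The cognitive encoder repeats one symbol $X_1$ throughout the block. The states of different blocks are independent, so the channel from $X_1$ to $Y_1^k$ is memoryless across blocks. For uniform $X_1$, \eqref{eq:hash} with $j=k$ gives
\[
I(X_1;Y_1^k)=H(L^k|G^k)-H(L^k|G^k,X_1)\ge(ka-1)-d .
\]
Therefore $(a-b/t-2/k,\,b)\in\Cc$.

\smallskip
\noindent{\bf The outer bounds.} Each of the five contains $(a-4,b)$, by \eqref{eq:three} and (H3).

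\noindent $\bullet$ The bound of \cite{Wu} is the union over $p_{U,X_1,X_2}$ of
\[
R_1\le I(X_1;Y_1|X_2),\quad R_2\le I(U,X_2;Y_2),\quad R_1+R_2\le I(U,X_2;Y_2)+I(X_1;Y_1|U,X_2).
\]
Take $U$ constant.

\noindent $\bullet$ When $Y_2$ is a function of $X_2$, the bound of \cite{RTDdm} reduces to the union over $p_{X_1,X_2}$ of $R_1\le I(X_1;Y_1|X_2)$, $R_2\le H(Y_2)$. It contains $(a-1,b)$.

\noindent $\bullet$ The bound of \cite{Maric} consists of
\[
R_j\le I(V,U_j;Y_j),\qquad R_1+R_2\le I(V,U_j;Y_j)+I(U_{3-j};Y_{3-j}|U_j,V),\qquad j=1,2.
\]
The admissible distributions include those with $U_1,U_2$ independent, $X_2$ a function of $U_2$, and $V,X_1$ functions of $(U_1,U_2)$. Take $U_j=X_j$ and $V=h(X_1,S)$.

\noindent $\bullet$ The bound of \cite{Liu11} is the union over $p_{V,U,X_1,X_2}$ of
\[
R_1\le I(U;Y_1|V)-I(U;Y_2|V),\qquad R_2\le I(X_2;Y_2|V)+\min\{I(V;Y_1),I(V;Y_2)\}.
\]
Take $V$ constant and $U=T$ (or $U$ constant if $a<4$).

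\noindent $\bullet$ Under full cooperation, Marton's scheme \cite{Marton} with auxiliaries $T$ and $Y_2$ achieves $(I(T;Y_1)-I(T;Y_2),\,H(Y_2))$.

\smallskip
All three regions are closed under lowering rates, and $\Cc$ and $\Rin$ are convex. So each contains its trapezoid in Theorem~\ref{thm:family}, up to 4 bits per rate. The bound of \cite{Wu} also gives $\Oc\subseteq[0,a]\times[0,b]$, which completes the proof of part (iii).

\subsection{An $n$-letter inequality}

Let $(U,X_1^n,X_2^n)$ have any joint distribution with $U$ finite, and send the inputs through $n$ uses of the channel. Thus $G^n$ is independent of $(U,X_1^n,X_2^n)$. Write $X=X_2^n$ and $\eta=H(L^n|G^n)\le na$, and define
\[
\Phi_\theta=I(U;Y_1^n)-I(U;X)+\theta\big[H(Y_2^n)+na-\eta\big].
\]

\begin{prop}\label{prop:main}
We have $\Phi_\theta\le n(a+O(\log N))$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\theta=1/t$ and $n$ is arbitrary;
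\item[(b)] $\theta=\theta^*$ and $n\le\ell$.
\end{enumerate}
\end{prop}

The first two steps of the proof are common to both cases.

\medskip
\noindent{\bf Step 1: erase the points that act as noise.}
For $P\subseteq[1:n]$ write $T_P=(T_i)_{i\in P}$.

\begin{lem}\label{lem:erase}
There is a random set $P\subseteq[1:n]$, determined by $(U,T^n)$, with the following property. Let $\Tt_i=T_i$ for $i\in P$ and $\Tt_i=*$ otherwise, let $\Tt=(\Tt_1,\dots,\Tt_n)$, and put $g=n-\E|P|$. Then
\begin{equation}\label{eq:erase}
I(U;Y_1^n)-I(U;X)\le\eta-ag-I(\Tt;X)+2n .
\end{equation}
\end{lem}
\begin{proof}
For a fixed set $P$ let $p_P(\tau_P|u)=\Pr\{T_P=\tau_P|U=u\}$. Fix $u$ and a sequence of points $\tau$. Given $U=u$ and $G^n$, the probability that $L^n=(G_i(\tau_i))_{i\le n}$ is
\[
\sum_{\tau'}p(\tau'|u)\,\mathbf 1\{G_i(\tau_i')=G_i(\tau_i)\text{ for all }i\}.
\]
Average over $G^n$, and group the sequences $\tau'$ by the set $P$ of positions where they agree with $\tau$. The average is at most
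\[
\sum_P p_P(\tau_P|u)\,2^{-a(n-|P|)}\le2^n\max_P\,p_P(\tau_P|u)\,2^{-a(n-|P|)}.
\]
Let $P(u,\tau)$ be a maximizer, and set $P=P(U,T^n)$. Jensen's inequality gives
\[
H(L^n|G^n,U)\ge\E[-\log p_P(T_P|U)]+ag-n .
\]
For each $u$, the map $(P,\tau_P)\mapsto2^{-n}p_P(\tau_P|u)$ is a probability mass function on erased sequences. Gibbs' inequality therefore gives $H(\Tt|U)\le n+\E[-\log p_P(T_P|U)]$. Hence
\[
I(U;Y_1^n)=\eta-H(L^n|G^n,U)\le\eta-ag-H(\Tt|U)+2n .
\]
Finally, $I(\Tt;X)\le I(U,\Tt;X)\le I(U;X)+H(\Tt|U)$.
\end{proof}

\medskip
\noindent{\bf Step 2: separate the points that the primary input nearly determines.}

\begin{lem}\label{lem:split}
Let $0<\theta\le\theta^*$ and $\gamma\ge0$. Let $F\subseteq P$ be a random set, and put $D=(F,T_F)$ and $f=\E|F|$. Suppose that a random variable $B$ determines both $X$ and $D$, and that
\begin{align}
H(B|X)&\le n\gamma, \label{eq:s1}\\
H(Y_2^n)&\le H(D)+\theta^{-1}I(\Tt;B|D)+b(g+f)+n\gamma. \label{eq:s2}
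\end{align}
Then $\Phi_\theta\le n(a+2\gamma+3)$.
\end{lem}
\begin{proof}
The pair $(\Tt,F)$ determines $D$, so $H(D|\Tt)\le n$. With \eqref{eq:s1} this gives
\[
I(\Tt;X)\ge I(\Tt;B)-n\gamma=I(\Tt;D)+I(\Tt;B|D)-n\gamma\ge H(D)+I(\Tt;B|D)-n(\gamma+1).
\]
The pair $(D,G^n)$ determines $L_i$ for $i\in F$, so $\eta\le H(D)+a(n-f)$. Combining these two estimates with \eqref{eq:erase} and \eqref{eq:s2},
\begin{align*}
\Phi_\theta&\le(1-\theta)\big(\eta-H(D)\big)-ag+\theta b(g+f)+\theta na+n(2\gamma+3)\\
&\le na-(a-\theta b)\,g-\big(a-\theta(a+b)\big)f+n(2\gamma+3).
\end{align*}
Both subtracted terms are nonnegative because $\theta\le a/(a+b)$.
\end{proof}

It remains to find $F$ and $B$ with $\gamma=O(\log N)$. In both cases we use $\sum_i\Pr\{i\notin P\setminus F\}=g+f$.

\medskip
\noindent{\bf Step 3: case (a).}
Put $c=\log(bt^2)$. For each value of $(X,P)$, let $\nu$ be the conditional law of $T_P$. We partition its support $\Omega_1$ as in \cite{GPW}. While $\Omega_j$ is nonempty, choose an inclusion-maximal set $F_j\subseteq P$ for which some value $\tau^{(j)}$ satisfies
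\[
\nu\big(T_{F_j}=\tau^{(j)}\,\big|\,\Omega_j\big)\ge2^{-c|F_j|}.
\]
Such a set exists, because the empty set satisfies the inequality. Let the $j$th part be $\Pi_j=\Omega_j\cap\{T_{F_j}=\tau^{(j)}\}$, and put $\Omega_{j+1}=\Omega_j\setminus\Pi_j$. By maximality,
\begin{equation}\label{eq:spread}
\nu(T_i=\tau\,|\,\Pi_j)<2^{-c}\qquad\text{for every $i\in P\setminus F_j$ and every point $\tau$.}
\end{equation}
Since $\nu(\Pi_j)\ge2^{-cn}\nu(\Omega_j)$, the entropy of the partition is at most
\[
cn+\sum_j\big(\nu(\Omega_j)-\nu(\Omega_{j+1})\big)\log\frac1{\nu(\Omega_j)}\le cn+\int_0^1\log\frac1x\,dx\le cn+2 .
\]
Let $A$ be the index of the part containing $T_P$. Set $F=F_A$ and $B=(X,P,A)$. Then $B$ determines $X$ and $D$, and $H(B|X)\le n(c+3)$. This is \eqref{eq:s1}.

Given $B$, draw $\Tt^{(1)},\dots,\Tt^{(t)}$ independently from the conditional law of $\Tt$. Put $K=(D,\Tt^{(1)},\dots,\Tt^{(t)})$. Since $Y_2^n$ is a function of $B$ and the copies are conditionally independent,
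\begin{equation}\label{eq:copies}
I(Y_2^n;K)\le I(B;K)\le H(D)+t\,I(\Tt;B|D).
\end{equation}
Let $E_i$ be the event that $\Tt_i^{(1)},\dots,\Tt_i^{(t)}$ are $t$ distinct unerased points. It is determined by $K$. These points are all incident to $S_i$. So on $E_i$, (H1) leaves fewer than $\Lambda$ possibilities for $S_i$, and fewer than $k\Lambda$ for $Y_{2i}$. By \eqref{eq:spread} and a union bound over pairs of copies,
\[
\Pr\{E_i^c\}\le\Pr\{i\notin P\setminus F\}+t^22^{-c}=\Pr\{i\notin P\setminus F\}+1/b .
\]
Consequently,
\[
H(Y_2^n|K)\le\sum_{i=1}^n\big(\log(k\Lambda)+b\Pr\{E_i^c\}\big)\le b(g+f)+n\big(\log(k\Lambda)+1\big).
\]
Adding \eqref{eq:copies} gives \eqref{eq:s2} with $\theta=1/t$ and $\gamma=O(\log N)$. Lemma~\ref{lem:split} proves case (a).

\medskip
\noindent{\bf Step 4: case (b).}
From \eqref{eq:erase}, $\eta\le na$ and $H(Y_2^n)\le nb$, we get $\Phi_\theta\le n(a+2)+nb-I(\Tt;X)$. We may therefore assume that $I(\Tt;X)\le nb\le\ell b$.

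Put $M=N^{20}$. Let $p_i$ denote the joint law of $(\Tt_i,S_i)$, as well as its marginals and conditionals. Call an incident pair $(\tau,s)$ {\it diffuse} at time $i$ if
\[
p_i(\tau,s)\le\min\{p_i(\tau),p_i(s)\}/M .
\]
We claim that
\begin{equation}\label{eq:diffuse}
\Pr\{i\in P\text{ and }(T_i,S_i)\text{ is diffuse}\}=O(1/N).
\end{equation}
To prove this, divide the diffuse pairs into three groups.

\noindent $\bullet$ {\it Pairs with $p_i(\tau,s)>2^{d/2}p_i(\tau)p_i(s)$.} The negative part of an information density has mean at most $(\log e)/e<1$. The positive part therefore has mean at most $I(\Tt_i;S_i)+1\le\ell b+1$. By Markov's inequality this group has probability at most $2(\ell b+1)/d$.

\noindent $\bullet$ {\it Pairs with $p_i(\tau)\le2^{-2\Lambda}$ or $p_i(s)\le2^{-2\Lambda}$.} There are at most $2^\Lambda$ points and $2^\Lambda$ states, so this group has probability at most $2^{1-\Lambda}$.

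\noindent $\bullet$ {\it The remaining diffuse pairs.} Sort them into $4\Lambda^2$ classes by the integers $0\le u,v<2\Lambda$ for which $p_i(\tau)\in(2^{-u-1},2^{-u}]$ and $p_i(s)\in(2^{-v-1},2^{-v}]$. A class involves at most $2^{u+1}$ points and $2^{v+1}$ states. By (H2) it has at most
\[
2^{u+v+3-d}+4\Lambda\,2^{\max\{u,v\}}
\]
pairs. Each pair has probability at most $2^{d/2-u-v}$, and also at most $2^{-\max\{u,v\}}/M$. So the class has probability at most $2^{3-d/2}+4\Lambda/M$.

The three groups together have probability at most
\[
\frac{2(\ell b+1)}{d}+2^{1-\Lambda}+4\Lambda^2\Big(2^{3-d/2}+\frac{4\Lambda}{M}\Big).
\]
Since $d>bN^4$ and $N\le\Lambda\le N^6$, this proves \eqref{eq:diffuse}.

Now set $F=\{i\in P:\ p_i(T_i|S_i)>1/M\}$ and $B=(X,D)$. Given $S_i$, fewer than $M$ points satisfy this inequality. Hence $H(B|X)\le n\log(M+1)$, which is \eqref{eq:s1}.

Let $E_i$ now be the event that $i\in P$ and $p_i(S_i|T_i)>1/M$. On $E_i$, the value of $\Tt_i$ leaves fewer than $kM$ possibilities for $Y_{2i}$. If $i\in P\setminus F$ and $E_i$ fails, then $(T_i,S_i)$ is diffuse. Conditioning on the indicator of $E_i$, and using \eqref{eq:diffuse} and $b\le N$,
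\[
H(Y_{2i}|\Tt_i)\le1+\log(kM)+b\Pr\{E_i^c\}\le b\Pr\{i\notin P\setminus F\}+O(\log N).
\]
It follows that
\[
H(Y_2^n)\le H(D)+I(\Tt;Y_2^n|D)+H(Y_2^n|\Tt)\le H(D)+I(\Tt;B|D)+b(g+f)+n\,O(\log N).
\]
As $1/\theta^*\ge1$, this implies \eqref{eq:s2}. Lemma~\ref{lem:split} proves case (b), and Proposition~\ref{prop:main} follows. \qed

\subsection{Containment of $\Cc$ and $\Rin^{(\ell)}$ in their trapezoids}

Every achievable pair has $R_2\le b$, and $\theta b\le a$ for $\theta\le\theta^*$. To finish the proof of Theorem~\ref{thm:family}, it therefore suffices to show $R_1+\theta R_2\le a+O(\log N)$, with $\theta=1/t$ on $\Cc$ and $\theta=\theta^*$ on $\Rin^{(\ell)}$.

\smallskip
\noindent{\bf The capacity region.} Given a code, take $U=W_1$, so that $I(U;X_2^n)=0$. By Fano's inequality and $\eta\le na$,
\[
n(R_1+R_2/t)\le I(W_1;Y_1^n)+H(Y_2^n)/t+o(n)\le\Phi_{1/t}+o(n).
\]
Proposition~\ref{prop:main}(a) completes the proof of part (i).

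\smallskip
\noindent{\bf The inner bound.} Let $n\le\ell$, and consider unnormalized rates that satisfy \eqref{eq:a}--\eqref{eq:k} for the $n$-fold product channel. Put
\[
V=U_{2c},\qquad U=(U_{1c},U_{1pb}),\qquad \Gamma=I(U;Y_1^n|V)-I(U;X_2^n|V).
\]
Subtracting \eqref{eq:b} from \eqref{eq:j} and from \eqref{eq:i}, and \eqref{eq:a} from \eqref{eq:e}, gives
\[
R_1\le\Gamma,\qquad R_1+R_{2c}\le\Gamma+I(V;Y_1^n),\qquad R_{2pa}+R_{2pb}\le H(Y_2^n|V).
\]
In particular,
\begin{equation}\label{eq:two}
R_1\le\Gamma,\qquad R_1+R_2\le\Gamma+I(V;Y_1^n)+H(Y_2^n|V).
\end{equation}
As $G^n$ is independent of $V$, we have $I(V;Y_1^n)\le na-H(L^n|G^n,V)$. Weighting the two inequalities in \eqref{eq:two} by $1-\theta^*$ and $\theta^*$,
\[
R_1+\theta^*R_2\le\Gamma+\theta^*\big[H(Y_2^n|V)+na-H(L^n|G^n,V)\big].
\]
The right side is the average over $v$ of $\Phi_{\theta^*}$, evaluated under the conditional law given $V=v$. By Proposition~\ref{prop:main}(b) it is at most $n(a+O(\log N))$. Dividing by $n$ and taking the closed convex hull completes the proof of part (ii). \qed

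\smallskip
{\it Remarks:}

\noindent $\bullet$ In \cite{RTD}, constraints \eqref{eq:d}, \eqref{eq:e}, \eqref{eq:g} and \eqref{eq:i} may be omitted when certain rates vanish. This does not affect the estimate. Of these four we used only \eqref{eq:e} and \eqref{eq:i}. The first is omitted only if $R_{2pa}=R_{2pb}=0$, when its consequence above is trivial. The second is omitted only if $R_1=0$, when $\theta^*R_2\le\theta^*nb\le na$.

\noindent $\bullet$ The Han--Kobayashi region \cite[Thm.~6.4]{EK} is a union over $p_Q\,p_{U_1,X_1|Q}\,p_{U_2,X_2|Q}$ of regions whose constraints include
\[
R_1\le I(X_1;Y_1|U_2,Q),\qquad R_1+R_2\le I(X_1,U_2;Y_1|Q)+I(X_2;Y_2|U_1,U_2,Q).
\]
These imply \eqref{eq:two} with $n=1$, $U=X_1$ and $V=(U_2,Q)$, since then $I(U;X_2|V)=0$. So this region also satisfies $R_1+\theta^*R_2\le a+O(\log N)$.

\begin{thebibliography}{99}
\bibitem{DMT} N.~Devroye, P.~Mitran and V.~Tarokh, ``Achievable rates in cognitive radio channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, 2006.
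\bibitem{RTD} S.~Rini, D.~Tuninetti and N.~Devroye, ``State of the cognitive interference channel: a new unified inner bound,'' arXiv:0910.3028, 2009.
\bibitem{Maric} I.~Mari\'c, A.~Goldsmith, G.~Kramer and S.~Shamai, ``On the capacity of interference channels with one cooperating transmitter,'' \emph{Eur. Trans. Telecommun.}, vol.~19, pp.~405--420, 2008.
\bibitem{CaoChen} Y.~Cao and B.~Chen, ``Interference channels with one cognitive transmitter,'' arXiv:0910.0899, 2009.
\bibitem{RTDdm} S.~Rini, D.~Tuninetti and N.~Devroye, ``New inner and outer bounds for the discrete memoryless cognitive interference channel and some capacity results,'' arXiv:1003.4328, 2010.
\bibitem{Liu08} N.~Liu, I.~Mari\'c, A.~Goldsmith and S.~Shamai, ``The capacity region of the cognitive Z-interference channel with one noiseless component,'' arXiv:0812.0617, 2008.
\bibitem{RTDg} S.~Rini, D.~Tuninetti and N.~Devroye, ``Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results,'' arXiv:1010.5806, 2010.
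\bibitem{Marton} K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~3, 1979.
\bibitem{HLL} M.~Huang, Y.~Liu and Y.~Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.
\bibitem{NXY} C.~Nair, L.~Xia and M.~Yazdanpanah, ``Sub-optimality of Han--Kobayashi achievable region for interference channels,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{SS} F.~Salek and G.~Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853, 2026.
\bibitem{GP} S.~I.~Gel'fand and M.~S.~Pinsker, ``Capacity of a broadcast channel with one deterministic component,'' \emph{Probl. Inf. Transm.}, vol.~16, no.~1, 1980.
\bibitem{Wu} W.~Wu, S.~Vishwanath and A.~Arapostathis, ``Capacity of a class of cognitive radio channels: interference channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~11, 2007.
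\bibitem{Liu11} N.~Liu, I.~Mari\'c, Y.~Cheng, A.~Goldsmith and S.~Shamai, ``Capacity bounds and exact results for the cognitive Z-interference channel,'' preprint, arXiv:1112.2483, 2011.
\bibitem{NE} C.~Nair and A.~El~Gamal, ``An outer bound to the capacity region of the broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~1, 2007.
\bibitem{HP} B.~Hajek and M.~Pursley, ``Evaluation of an achievable rate region for the broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, 1979.
\bibitem{KST} T.~K\H{o}v\'ari, V.~T.~S\'os and P.~Tur\'an, ``On a problem of K.~Zarankiewicz,'' \emph{Colloq. Math.}, vol.~3, 1954.
\bibitem{ZY} Z.~Zhang and R.~W.~Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, 1998.
\bibitem{ILL} R.~Impagliazzo, L.~Levin and M.~Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. ACM STOC}, 1989.
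\bibitem{GPW} M.~G\"o\"os, T.~Pitassi and T.~Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. IEEE FOCS}, 2017.
\bibitem{EK} A.~El~Gamal and Y.-H.~Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\end{thebibliography}

\end{document}
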